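\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\PB}{Poincar\'e--Bendixson}

\title{A short proof of convergence to periodic orbits in 3-dimensional\\
strongly 2-cooperative systems with an unstable equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a 3-dimensional strongly 2-cooperative system on an invariant box.
Suppose that the box contains a single equilibrium, located in its interior,
where the Jacobian is unstable and has a negative determinant. Katz, Giordano
and Margaliot showed that every non-constant solution starting in an explicit
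union of six sub-boxes converges to a periodic orbit. We give a short proof of
this theorem, valid for $C^1$ vector fields. Earlier proofs invoke a \PB\
theorem for 2-cooperative or competitive systems. Beyond basic facts on ODEs,
ours invokes only Perron's theorem and the \PB\ theorem in the plane. The main
step replaces a given solution by one with the same limit set and an unordered
orbit. A single linear projection then shows that this limit set avoids the
equilibrium and that it is a periodic orbit.
\end{abstract}

\section{Introduction}

The flow of a cooperative system preserves the entrywise order between
solutions, and this rules out attracting oscillations \citep{Smith95}.
\citet{WM21} introduced $k$-cooperative systems, in which the preserved property
is that the difference of two solutions has fewer than $k$ sign variations. The
case $k=2$ covers negative feedback loops, and so allows for sustained
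oscillations. Building on the theory of cones of rank two
\citep{Sanchez09,FWW17}, they proved that strongly 2-cooperative systems have
the \emph{strong \PB\ property}: the omega limit set of a bounded solution either
contains an equilibrium or is a periodic orbit. See \citet{Sontag26} for
geometric intuition on this planar behaviour.

\citet{KGM24} used this property to find, in dimension three, an explicit set
of initial conditions that lead to periodic orbits (Theorem~\ref{thm:main}
below). They locate the stable eigenvector at the equilibrium through the
spectral theory of sign-regular matrices \citep{AMG19}. They then consider three
Jordan forms in order to remove a cylinder around this eigenvector, following
\citet{Rauch50}. Their extension to dimension $n$ \citep{KGM25} has the same
plan, with a theorem of \citet{FO91} as the spectral tool.

An older route is also available, since in dimension three a 2-cooperative
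system becomes competitive after a change of sign. The closest result is
\citet[Ch.~3, Thm.~4.2]{Smith95}, which combines the stable manifold of the
equilibrium with the \PB\ theorem for competitive systems
\citep{Hirsch82,Smith86,Hirsch90}. The standard proof of the latter projects the
\emph{limit set} onto a plane. The image is not known to be the limit set of a
planar solution. One therefore uses chain recurrence to show that it is a
periodic orbit or an annulus of periodic orbits, and a further argument to
exclude the annulus; see the account in \citet[Thm.~3.4]{NW18}.

Here, we project a whole \emph{solution}, so that the planar theorem applies
directly. The proof has three ingredients: (1)~every solution has the same limit
set as some solution with an unordered orbit; (2)~the projection along the stable
eigenvector is bi-Lipschitz on unordered sets; and (3)~the projected
linearization is a source. Our main contribution is the short argument for~(1),
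and its use in place of the annulus analysis. Projecting unordered sets is an
idea of \citet{Hirsch82}, and our use of~(3) is a coordinate-free form of the
cylinder argument of \citet{Rauch50} and \citet{KGM24}.

\section{Notation and Preliminary Results}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\Int(S)$ for the interior of $S$,
and $\leq$ for the entrywise order. Throughout, we consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)
\end{equation}
on a closed box $\B=\{x\in\R^3\mid \underline x\leq x\leq\overline x\}$, where
$f$ is $C^1$ on a neighbourhood of $\B$, with Jacobian $J$. We assume that $\B$
is invariant, that is, the solution $x(t,a)$ starting at $a\in\B$ remains in $\B$
for all $t\geq0$. The \emph{orbit} of $a$ is $\{x(t,a)\mid t\geq0\}$. The omega
limit set $\omega(a)$ is non-empty and compact, attracts $x(t,a)$, and is mapped
onto itself by $x(t,\cdot)$ for each $t\geq0$.

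A matrix is \emph{unstable} if some eigenvalue lies in the open right
half-plane, and an equilibrium $e$ is \emph{unstable} if $J(e)$ is. This is the
sense in which \citet{KGM24} use the term in their proof and applications.

\medskip\noindent\textbf{Strongly 2-cooperative systems.}
For $z\in\R^3$, let $s^-(z)$ count the sign changes among the non-zero entries
of $z$, and let $s^+(z)$ be the largest count attainable by giving signs to the
zero entries. Put $P^2_\pm:=\{z\mid s^\pm(z)\leq1\}$. For $a,b\in\B$, the
difference $x(t,b)-x(t,a)$ solves the variational system
\begin{equation}\label{eq:var}
\dot z=M(t)z,\qquad M(t):=\int_0^1J\big(rx(t,a)+(1-r)x(t,b)\big)\diff r .
\end{equation}

\begin{Definition}[\citealp{WM21}]\label{def:coop}
System~\eqref{eq:sys} is strongly 2-cooperative if, for all $a,b\in\B$ and
$0\leq s<t$, every solution of~\eqref{eq:var} with
$z(s)\in P^2_-\setminus\{0\}$ satisfies $z(t)\in P^2_+$.
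\end{Definition}

\noindent\textbf{An order that is preserved backward in time.}
Let $K:=\{z\in\R^3\mid z_1\geq0,\ z_2\leq0,\ z_3\geq0\}$. Three signs change
twice exactly when they alternate, so
\begin{equation}\label{eq:cones}
P^2_-=\R^3\setminus\big(\Int(K)\cup\Int(-K)\big),\qquad
P^2_+=\R^3\setminus\big(K\cup(-K)\big).
\end{equation}
Write $p\preceq q$ if $q-p\in K$, and $p\ll q$ if $q-p\in\Int(K)$. We call a set
$S$ \emph{unordered} if it contains no pair $p\ll q$, or equivalently, if
$q-p\in P^2_-$ for all $p,q\in S$. Since $P^2_-$ is closed, the closure of an
unordered set is unordered.

If~\eqref{eq:sys} is strongly 2-cooperative, then every solution
of~\eqref{eq:var} satisfies
\begin{equation}\label{eq:strong}
z(t)\in K\setminus\{0\}\quad\Longrightarrow\quad
z(s)\in\Int(K)\ \text{ for all } s\in[0,t).
\end{equation}
Indeed, $z$ never vanishes and $z(t)\notin P^2_+$, so $z$ avoids $P^2_-$ on
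$[0,t)$. By continuity it stays in one of the disjoint open sets $\Int(K)$ and
$\Int(-K)$ on this interval, and the second is excluded because $z(t)\notin-K$.
In particular, since $z(t)=0$ forces $z\equiv0$,
\begin{equation}\label{eq:back}
x(t,a)\preceq x(t,b)\quad\Longrightarrow\quad
x(s,a)\preceq x(s,b)\ \text{ for all } s\in[0,t].
\end{equation}

\medskip\noindent\textbf{Two classical theorems.}
\emph{Perron's theorem} states that the spectral radius of a square matrix with
positive entries is an eigenvalue, and has an eigenvector with positive entries
\citep[Sec.~8.2]{HJ13}. The \emph{planar \PB\ theorem} states that if
$F\colon\R^2\to\R^2$ is Lipschitz, and the omega limit set of a solution of
$\dot y=F(y)$ that is bounded for $t\geq0$ contains no zero of $F$, then this set
is a non-trivial periodic orbit \citep[Ch.~16]{CL55}.

\section{Convergence to a Periodic Orbit}\label{sec:main}

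The following is Theorem~1 of \citet{KGM24}, with $C^2$ relaxed to $C^1$.

\begin{Theorem}\label{thm:main}
Let~\eqref{eq:sys} be strongly 2-cooperative on the invariant closed box
$\B\subset\R^3$, with $f\in C^1$. Assume that $\B$ contains exactly one
equilibrium $e$, that $e\in\Int(\B)$, and that $J(e)$ is unstable with
$\det(J(e))<0$. The planes $x_i=e_i$ cut $\B$ into eight closed sub-boxes. Let
$\B_{16}$ be the union of the six other than $\B\cap(e+K)$ and $\B\cap(e-K)$.
Then $\B_{16}$ is invariant, and for every $a\in\B_{16}\setminus\{e\}$ the
solution $x(t,a)$ converges to a non-trivial periodic orbit.
\end{Theorem}

The proof uses one lemma, which makes no assumption on the equilibria.

\begin{Lemma}\label{lem:unordered}
Let~\eqref{eq:sys} be strongly 2-cooperative on the invariant closed box
$\B\subset\R^3$, and let $a\in\B$.
\begin{enumerate}
\item[(i)] If $p,q\in\omega(a)$ and $p\preceq q$, then $p=q$.
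\item[(ii)] There exists $b\in\B$ with an unordered orbit and with
$\omega(b)=\omega(a)$.
\end{enumerate}
\end{Lemma}

Part~(i) is the classical non-ordering of limit sets. We prove it by a variant of
the interval-shifting argument that \citet{Hirsch82} attributes to L.~Ito.
Part~(ii) is the key step. It is related to the theorem of \citet{Hirsch88} that,
in dissipative irreducible models of competing species, invariant unordered cells
attract the persistent non-convergent solutions. Comparing a solution with points
of its own limit set is also a feature of the annulus argument of
\citet{Hirsch90}.

\begin{proof}[Proof of Lemma~\ref{lem:unordered}]
Write $x(t):=x(t,a)$.

(i) Suppose that $p\neq q$. Replacing $p,q$ by their preimages in $\omega(a)$
under $x(1,\cdot)$, we may assume by~\eqref{eq:strong} that $p\ll q$. Choose
$u,v$ with $p\ll u\ll v\ll q$. The closed sets $U:=u-K$ and $W:=v+K$ are disjoint
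neighbourhoods of $p$ and $q$, so $x(t)$ visits each of them at arbitrarily large
times. Pick $t_0$ with $x(t_0)\in U$. Let $t_1$ be the first time after $t_0$
with $x(t_1)\in W$, and let $t_1+\tau$ be the first time after $t_1$ with
$x(t_1+\tau)\in U$. Then $x(t_1+\tau)\preceq x(t_1)$, so~\eqref{eq:back} gives
\[
x(t+\tau)\preceq x(t)\quad\text{for all } t\in[0,t_1].
\]
If $\tau\leq t_1-t_0$, then taking $t=t_1-\tau$ shows that $x(t_1-\tau)\in W$,
contrary to the choice of $t_1$. If $\tau>t_1-t_0$, then taking $t=t_0$ shows
that $x(t_0+\tau)\in U$, with $t_1<t_0+\tau<t_1+\tau$, contrary to the choice
of~$\tau$.

(ii) If the orbit of $x(s)$ is unordered for some $s\geq0$, take $b:=x(s)$.
Otherwise, there are $s_n\to\infty$ and $\tau_n>0$ such that $x(2s_n)$ and
$x(2s_n+\tau_n)$ are comparable. Passing to a subsequence, and reversing all
inequalities below if necessary, assume that $x(2s_n)\preceq x(2s_n+\tau_n)$ for
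all $n$. By~\eqref{eq:back},
\[
x(t)\preceq x(t+\tau_n)\quad\text{for all } t\in[0,2s_n].
\]
Let $T_n$ be the least integer multiple of $\tau_n$ that exceeds $s_n$. Since
$T_n-\tau_n\leq s_n$, we can iterate:
\[
x(t)\preceq x(t+\tau_n)\preceq\dots\preceq x(t+T_n)
\quad\text{for all } t\in[0,s_n].
\]
As $T_n\to\infty$, a subsequence of $x(T_n)$ converges to some $b\in\omega(a)$.
Passing to the limit with $t$ fixed gives
\begin{equation}\label{eq:dom}
x(t,a)\preceq x(t,b)\quad\text{for all } t\geq0.
\end{equation}
The orbit of $b$ lies in $\omega(a)$, so it is unordered by~(i), and
$\omega(b)\subseteq\omega(a)$. Conversely, let $p=\lim_k x(t_k,a)$ with
$t_k\to\infty$. A subsequence of $x(t_k,b)$ converges to some $q\in\omega(b)$,
and $p\preceq q$ by~\eqref{eq:dom}. By~(i), $p=q\in\omega(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:cones}, $P^2_-$ is the union of the six closed orthants other than
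$\pm K$, so $\B_{16}=\B\cap(e+P^2_-)$. Fix $a\in\B_{16}\setminus\{e\}$. By
Definition~\ref{def:coop}, $z(t):=x(t,a)-e$ remains in $P^2_-\setminus\{0\}$ for
all $t\geq0$. Hence $\B_{16}$ is invariant.

\smallskip\noindent\emph{Step 1: the projection.}
Let $A:=J(e)$. Since $\det(A)<0$, the matrix $A$ has a real eigenvalue
$\lambda<0$. The other two eigenvalues have a positive product, and one of them
has a positive real part, so both do. Let $E$ be their real invariant plane, and
let $\Pi$ be the projection onto $E$ along the line $\ker(A-\lambda I)$. Then
$\Pi A=A\Pi$.

The line $\ker(\Pi)$ is the eigenspace of $\exp(-A)$ for its spectral radius
$\exp(-\lambda)$. For $a=b=e$, system~\eqref{eq:var} is $\dot z=Az$, so
by~\eqref{eq:strong} the matrix $\exp(-A)$ maps $K\setminus\{0\}$ into $\Int(K)$.
In other words, it has positive entries once the second axis is reversed. By
Perron's theorem, $\ker(\Pi)$ is spanned by a vector $\zeta\in\Int(K)$. Thus
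$\Pi$ does not vanish on the compact set of unit vectors in $P^2_-$, and there
is $c>0$ such that
\begin{equation}\label{eq:key}
|\Pi z|\geq c|z|\quad\text{for all } z\in P^2_-.
\end{equation}

\smallskip\noindent\emph{Step 2: $e\notin\omega(a)$.}
Since $\exp(-sA)$ decays exponentially on $E$, the quadratic form
\[
V(z):=\int_0^\infty|\exp(-sA)\Pi z|^2\diff s
\]
is well defined. It is positive on $P^2_-\setminus\{0\}$, and hence comparable to
$|z|^2$ on $P^2_-$. Differentiating
$V(\exp(tA)z)=\int_{-t}^\infty|\exp(-sA)\Pi z|^2\diff s$ at $t=0$ gives
$\nabla V(z)^\top Az=|\Pi z|^2$. As $f(e+z)=Az+o(|z|)$, inequality~\eqref{eq:key}
yields
\[
\nabla V(z)^\top f(e+z)\geq c^2|z|^2+o(|z|^2)
\quad\text{as } z\to0 \text{ in } P^2_-.
\]
So there is $\eta>0$ such that $V(z(t))$ has a positive derivative whenever
$V(z(t))<\eta$. Therefore $V(z(t))\geq\min\{V(z(0)),\eta\}>0$ for all $t\geq0$,
and $e\notin\omega(a)$.

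\smallskip\noindent\emph{Step 3: $\omega(a)$ is a periodic orbit.}
Take $b$ from Lemma~\ref{lem:unordered}(ii), and let $S$ be the closure of its
orbit. This set is compact, invariant and unordered, and it contains
$\omega(b)=\omega(a)$. By~\eqref{eq:key}, $|\Pi p-\Pi q|\geq c|p-q|$ for all
$p,q\in S$. Since $f$ is Lipschitz on $\B$, the formula
\[
F(\Pi p):=\Pi f(p),\qquad p\in S,
\]
defines a Lipschitz map $F\colon\Pi S\to E$. Extend it to a Lipschitz vector
field on the plane $E$, by extending each coordinate $F_i$, with Lipschitz
constant $L$, as $y\mapsto\min_{w\in\Pi S}\big(F_i(w)+L|y-w|\big)$
\citep{McShane34}. For every $p\in S$, the function $\Pi x(t,p)$ is then the
unique solution of $\dot y=F(y)$ that starts at $\Pi p$.

In particular, $\Pi x(t,b)$ is a bounded planar solution, with omega limit set
$\Pi\omega(a)$. If $F(\Pi p)=0$ for some $p\in\omega(a)$, then $\Pi x(t,p)$ is
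constant. As $\Pi$ is one-to-one on $S$, this makes $p$ an equilibrium, contrary
to Step~2. By the planar \PB\ theorem, $\Pi\omega(a)$ is a non-trivial periodic
orbit, traced by $\Pi x(t,p)$ for any $p\in\omega(a)$. Using injectivity once
more, $x(t,p)$ is a non-constant periodic solution whose orbit is $\omega(a)$.
\end{proof}

\section{A Case Study}

We illustrate the projection in Step~1 on the oscillator of \citet{Goodwin65},
\[
\dot x_1=-\alpha x_1+\frac{1}{1+x_3^m},\qquad
\dot x_2=-\beta x_2+x_1,\qquad
\dot x_3=-\gamma x_3+x_2,
\]
with $\alpha,\beta,\gamma>0$ and an integer $m\geq1$. The box with opposite
corners $0$ and
$[\,\alpha^{-1}\ \ (\alpha\beta)^{-1}\ \ (\alpha\beta\gamma)^{-1}]^\top$ is
invariant, and on it the system is strongly 2-cooperative and has a unique
equilibrium $e$ \citep[Sec.~4.1]{KGM24}. This equilibrium is interior, because
$e_3>0$. The characteristic polynomial of $J(e)$ is
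\[
(s+\alpha)(s+\beta)(s+\gamma)+\kappa,\qquad
\kappa:=\frac{me_3^{m-1}}{(1+e_3^m)^2}>0.
\]
Thus $\det(J(e))=-\alpha\beta\gamma-\kappa<0$, and there is a real eigenvalue
$\lambda<-\max\{\alpha,\beta,\gamma\}$, with eigenvector
\[
\zeta=\begin{bmatrix}(\lambda+\beta)(\lambda+\gamma)&\lambda+\gamma&1\end{bmatrix}^\top
\in\Int(K).
\]
If $\kappa>(\alpha+\beta)(\beta+\gamma)(\gamma+\alpha)$, then $J(e)$ is unstable
by the Routh--Hurwitz criterion. In this case every solution starting in
$\B_{16}\setminus\{e\}$ converges to a periodic orbit, and the projection of that
orbit along $\zeta$ is a simple closed curve. One cannot replace $\B_{16}$ by the
whole box, since the solutions on the one-dimensional stable manifold of $e$
converge to $e$.

\section{Discussion}

The proof has two halves, and both rest on inequality~\eqref{eq:key}. Steps~1
and~2 apply it to the difference between a solution and the equilibrium. If the
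strong \PB\ property is taken as known, as in \citet{KGM24,KGM25}, these two steps
already complete the proof. They require no compound or sign-regular matrices,
Jordan forms, second derivatives or invariant manifolds.

Step~3 applies the same inequality to the difference between two points of one
orbit. Together with Lemma~\ref{lem:unordered}, it replaces the deepest result
quoted by the earlier proofs. Indeed, \eqref{eq:key} holds for a projection along
any vector in $\Int(K)$. Hence Lemma~\ref{lem:unordered} and Step~3 prove the
strong \PB\ property for every 3-dimensional strongly 2-cooperative $C^1$ system
on an invariant closed box, without chain recurrence or annuli of periodic
orbits.

The argument uses the strict implication~\eqref{eq:strong}, so it does not
recover the theorem of \citet{Hirsch90} for all competitive systems. It also
uses~\eqref{eq:cones}, which is special to dimension three. It would be
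interesting to find an equally short proof of an analogue of
Lemma~\ref{lem:unordered}(ii) in higher dimensions, as this could simplify the
proof of the theorem of \citet{KGM25}.

\end{document}
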